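# The price of discretization independence for trapezoidal-rule encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator learning model of Hauck and Zhang encodes an input by integrating it against $p$ learned basis functions, and it uses the same basis on every grid. With exact integrals, this encoder can match principal component analysis (PCA). We study how much of that optimality survives when the integrals are computed by the trapezoidal rule on uniform grids of the $d$-torus and one linear decoder serves all resolutions. The inputs are Gaussian with covariance $\sigma^2(-\Delta+\tau^2)^{-\alpha}$, or range over the unit ball of $H^\alpha$, where $\alpha>d/2$. For Gaussian inputs and $d\ge2$, we construct one neural basis that is order-optimal on all these grids. For $d=1$ this is impossible, and the smallest loss is a factor $(\log\log p)^{\alpha-1/2+o(1)}$. For worst-case inputs and $d\ge2$, the smallest loss has exact order $(\log p/\log\log p)^{\alpha/d}$. The losses come from the points that different grids share. We also show that every nearly optimal basis is far less accurate on translates of a coarse grid than on the grid itself.

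**Keywords:** Operator learning, discretization independence, multiresolution learning, aliasing error, discretization bias, lower bounds

## 1. Introduction

Many operator learning models first reduce an input function to finitely many coefficients. Information discarded at this stage cannot be recovered later, so the encoding error is a basic term in the analysis of such models (Lanthaler et al., 2022). PCA minimizes this error among linear encoders of a given dimension. Its usual implementation, however, is tied to one grid (Bhattacharya et al., 2021).

Hauck and Zhang (2025) remove this restriction by representing the basis with a neural network. They evaluate the network at the available sampling points and, on uniform grids, apply the trapezoidal rule. They prove that the network can approach the PCA error when integrals are exact, and they describe the model as both optimal and discretization independent. Their experiments leave two things unexplained. Models trained on fine grids can fail badly on coarse ones. The error also depends on how many points the test grid shares with the training grids, an effect they name *discretization bias*.

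We ask how far their guarantee can be strengthened. Can one basis be, at every resolution, as accurate as an encoder designed for that resolution alone? We call the smallest achievable loss the *price of discretization independence*. We work with periodic inputs of smoothness $\alpha>d/2$, uniform grids through the origin, and a linear decoder, which is the kind of decoder in their definition of the encoding error. In this setting we obtain three results.

- **Statistical error.** For Gaussian inputs with covariance $\sigma^2(-\Delta+\tau^2)^{-\alpha}$, the price is bounded when $d\ge2$. When $d=1$ it equals $(\log\log p)^{\alpha-1/2+o(1)}$, where $p$ is the encoding dimension.
- **Uniform error.** On the unit ball of $H^\alpha$ with $d\ge2$, the price has order $(\log p/\log\log p)^{\alpha/d}$. For the worst choice of $M$ resolutions it grows like $M^{\alpha/d}$ until it reaches this value. The lower bounds also hold for $d=1$.
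- **Discretization bias.** For the same Gaussian inputs, a basis that is no more accurate on these grids than on their translates pays a price polynomial in $p$.

Section 2 defines the price, states the main theorem and reviews earlier work. Section 3 proves the lower bounds, and Section 4 constructs the bases that give the upper bounds. Section 5 discusses the scope of the results. Three arithmetic estimates are proved in Appendix A.

## 2. Numerical encoders

### 2.1 The price of discretization independence

Identify the torus $\mathbb T^d$ with $[0,1)^d$, and write $\|\cdot\|$ for the $L^2$ norm. Fix $\alpha>d/2$ and $\sigma,\tau>0$, and set
$$s=\alpha-\frac d2,\qquad \lambda_k=\sigma^2(4\pi^2|k|^2+\tau^2)^{-\alpha},\qquad \|u\|_\alpha^2=\sum_{k\in\mathbb Z^d}\frac{|\hat u(k)|^2}{\lambda_k}.$$
This is an equivalent norm on $H^\alpha$. Constants in $\lesssim$ and $\asymp$ depend only on $d,\alpha,\sigma,\tau$ and on any displayed subscripts. The letter $\ell$ always denotes a prime.

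For a bounded linear map $\Gamma$ from $C(\mathbb T^d)$ to a Hilbert space, define
$$\|\Gamma\|_{\rm stat}^2=\mathbb E\|\Gamma u\|^2,\qquad \|\Gamma\|_{\rm unif}=\sup_{\|u\|_\alpha\le1}\|\Gamma u\|,$$
where the expectation is over $u\sim N(0,\sigma^2(-\Delta+\tau^2)^{-\alpha})$. These are the Hilbert–Schmidt norm and the operator norm of $\Gamma$ on $H^\alpha$. Both norms of a point evaluation are $\lesssim1$. We write $\|\cdot\|_*$ for either one. The Burgers and Navier–Stokes inputs of Hauck and Zhang have this distribution, with $(d,\alpha)=(1,1)$ and $(2,5/4)$.

**Definition 1 (Numerical encoding error).** Let $X_n=\{0,1/n,\dots,(n-1)/n\}^d$. For a bounded Borel *basis* $\Phi:\mathbb T^d\to\mathbb R^p$, put
$$E_nu=n^{-d}\sum_{x\in X_n}u(x)\Phi(x),\qquad E_\infty u=\int u\,\Phi .$$
Given a linear *decoder* $D:\mathbb R^p\to L^2$, the encoding error at resolution $n$ is $e_n^*=\|\mathrm{Id}-DE_n\|_*$.

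The map $E_n$ is the trapezoidal rule with $n+1$ points per axis. If $\Phi$ is a nonperiodic function on $[0,1]^d$, the rule simply averages its values over identified boundary points. We will often use the kernel $\Psi=D\Phi:\mathbb T^d\to L^2$ and the operators
$$T_nu=DE_nu=n^{-d}\sum_{x\in X_n}u(x)\Psi(x),\qquad T_\infty=DE_\infty. \tag{2.1}$$

Since $T_n$ has rank at most $\min(p,n^d)$, we always have
$$e_n^{\rm stat}\gtrsim\min(p,n^d)^{-s/d},\qquad e_n^{\rm unif}\gtrsim\min(p,n^d)^{-\alpha/d}.$$
For a single $n$, trigonometric interpolation followed by PCA attains both orders. This gives our benchmark.

**Definition 2 (Price).** For a set $S\subseteq\mathbb N$ of resolutions, let
$$\mathcal P_{\rm stat}(p,S)=\inf_{\Phi,D}\ \sup_{n\in S\cup\{\infty\}}\min(p,n^d)^{s/d}\,e_n^{\rm stat},$$
$$\mathcal P_{\rm unif}(p,S)=\inf_{\Phi,D}\ \sup_{n\in S\cup\{\infty\}}\min(p,n^d)^{\alpha/d}\,e_n^{\rm unif}.$$

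**Theorem 3.** *The following hold for all sufficiently large $p$.*

*(a) If $d\ge2$, then $\mathcal P_{\rm stat}(p,\mathbb N)\asymp1$.*

*(b) If $d=1$, then*
$$\Big(\frac{\log\log p}{\log\log\log p}\Big)^{s}\lesssim\mathcal P_{\rm stat}(p,\mathbb N)\lesssim(\log\log p)^{s}.$$

*(c) If $d\ge2$ and $M\ge1$, then*
$$\mathcal P_{\rm unif}(p,\mathbb N)\asymp\Big(\frac{\log p}{\log\log p}\Big)^{\alpha/d},\qquad \sup_{|S|\le M}\mathcal P_{\rm unif}(p,S)\asymp\min\Big(M,\frac{\log p}{\log\log p}\Big)^{\alpha/d}.$$
*Both lower bounds in (c) also hold for $d=1$.*

*Each upper bound is attained by a leaky ReLU network $\Phi$ with the PCA decoder, and $E_\infty$ can be made arbitrarily close to the PCA encoder.*

### 2.2 Brief review of existing results

The closest result is the aliasing theorem of Hauck and Zhang (2025, Section 3.2), which builds on Lanthaler et al. (2022). It treats $n=\infty$ by approximating the PCA basis. That choice does not suffice for finite $n$. When $p/n^d$ is large, the PCA basis contains $\gtrsim p/n^d$ cosines that are constant on $X_n$. Its error on the input $u=1$ is then $\gtrsim(p/n^d)^{1/2}$.

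Other work treats different aspects of discretization. Kovachki et al. (2023) require convergence under mesh refinement, and Lanthaler et al. (2024) give rates of convergence for Fourier neural operators. Subedi and Tewari (2026) study what can be learned from outputs observed on a coarse grid. Shi et al. (2026) bound learning errors from above and below in terms of the errors of prescribed encoders. We know of no earlier bounds for one basis that must compete with the best encoder at each resolution.

Several of our ideas have classical precedents. Owen (2016), following Sobol', shows that reusing nodes constrains rate-optimal quadrature rules. Lyness (1970) applies Möbius inversion to trapezoidal sums. The Chinese remainder theorem is the standard way to find holes among primitive lattice points (Herzog and Stewart, 1971). Local polynomial reproduction on cubes adapted to the holes of a point set is used by Krieg and Sonnleitner (2020). The additional difficulty here is that the weights chosen for one grid reappear in every grid that contains it.

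## 3. Lower bounds

### 3.1 Shared sampling points

Call a point of $X_n$ *private* if it lies in no $X_m$ with $m$ a proper divisor of $n$. The set $P_n$ of private points has cardinality
$$\varphi(n)=n^d\prod_{\ell\mid n}(1-\ell^{-d}).$$
This is Jordan's totient, and Euler's totient when $d=1$. Put $\rho(n)=n^d/\varphi(n)$.

Accuracy on a coarse grid limits the size of the kernel at its points. Those points then carry little weight on a much finer grid.

**Lemma 4.** *Let $K\ge1$. If $e_m^{\rm unif}\le Km^{-\alpha}$, then $\|\Psi(x)\|\lesssim Km^{d/2}$ for all $x\in X_m$. If $e_m^{\rm stat}\le Km^{-s}$, then $\sum_{x\in X_m}\|\Psi(x)\|^2\lesssim K^2m^{2d}$.*

**Proof.** Fix a smooth $\beta$ supported in $(-\frac12,\frac12)^d$ with $\beta(0)=1$. For $x\in X_m$, let $\beta_x=m^{-s}\beta(m(\cdot-x))$. These functions have disjoint supports, and $\|\beta_x\|\asymp m^{-\alpha}$. The map $(c_x)\mapsto\sum c_x\beta_x$ from Euclidean space to $H^j$ has norm $\lesssim_j m^{j-\alpha}$ for each integer $j\ge0$. By interpolation, its norm into $H^\alpha$ is $\lesssim1$. Hence
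$$\|\beta_x-T_m\beta_x\|\lesssim e_m^{\rm unif},\qquad \sum_x\|\beta_x-T_m\beta_x\|^2\lesssim(e_m^{\rm stat})^2 .$$
Since $T_m\beta_x=m^{-d-s}\Psi(x)$, the triangle inequality gives both claims. ∎

**Proof of the lower bounds in Theorem 3.** The rank bound shows that every price is $\gtrsim1$. This settles (a).

**Step 1 (Statistical error, $d=1$).** Suppose that $e_m^{\rm stat}\le Km^{-s}$ for all $m\le p$, where $K\ge1$. Set
$$z=\tfrac12\log p,\qquad y=(\log z)^{2s+1},\qquad n=\prod_{y<\ell\le z}\ell\le4^z\le p .$$
By Mertens' theorem,
$$\rho:=\rho(n)\asymp\frac{\log z}{\log y}\asymp\frac{\log\log p}{\log\log\log p}.$$
Each point of $X_n\setminus P_n$ lies in $X_{n/\ell}$ for some prime $\ell>y$. Lemma 4 therefore gives
$$\sum_{x\in X_n\setminus P_n}\|\Psi(x)\|^2\lesssim K^2n^2\sum_{\ell>y}\ell^{-2}\lesssim \frac{K^2n^2}{y}. \tag{3.1}$$

Let $N=\varphi(n)$, so that $2N<n$ for large $p$. The real trigonometric polynomials of degree at most $N$ form a space of dimension $2N+1$. We can thus choose $L^2$-orthonormal $v_1,\dots,v_N$ in this space that vanish on $P_n$. The vectors $n^{-1/2}(v_i(x))_{x\in X_n}$ are also orthonormal. By Bessel's inequality and (3.1),
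$$\sum_i\|T_nv_i\|^2\lesssim K^2n/y .$$
Moreover, $\|v\|_\alpha\lesssim N^\alpha\|v\|$ on the span of the $v_i$, so
$$\sum_i\|v_i-T_nv_i\|^2\lesssim N^{2s+1}K^2n^{-2s}.$$
As $\sum_i\|v_i\|^2=N$, we obtain $1\lesssim K^2(\rho/y+\rho^{-2s})$. Since $y\gtrsim\rho^{2s+1}$, it follows that $K\gtrsim\rho^s$. This is the lower bound in (b).

**Step 2 (Uniform error, any $d$).** Let $h$ be a large integer and $y=h^{d+1+2\alpha}$. By Chebyshev's estimate, we can choose distinct primes $\ell_v\in(y,2y]$ indexed by $v\in\{1,\dots,h\}^d$. Put
$$n=\prod_v\ell_v,\qquad S=\{n\}\cup\{n/\ell_v\}_v .$$
Suppose that $e_m^{\rm unif}\le Km^{-\alpha}$ for all $m\in S$, where $K\ge1$.

The Chinese remainder theorem gives $j\in\mathbb Z^d$ with $j+v\in\ell_v\mathbb Z^d$ for every $v$. Then $x_v=(j+v)/n$ lies in $X_{n/\ell_v}$, and Lemma 4 gives $\|\Psi(x_v)\|\lesssim K(n/y)^{d/2}$.

Let $u$ be a fixed smooth bump of height one, rescaled to the open cube $n^{-1}(j+(0,h+1)^d)$. Then $\|u\|\asymp(h/n)^{d/2}$ and $\|u\|_\alpha\lesssim(n/h)^\alpha\|u\|$. The only points of $X_n$ in this cube are the $x_v$. Consequently,
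$$\|T_nu\|\lesssim h^dn^{-d}K(n/y)^{d/2}\lesssim K(h/y)^{d/2}\|u\|\le Kh^{-\alpha}\|u\|,$$
$$\|u-T_nu\|\le Kn^{-\alpha}\|u\|_\alpha\lesssim Kh^{-\alpha}\|u\|.$$
Hence $K\gtrsim h^\alpha$.

We have $|S|=h^d+1$ and $n\le(2y)^{h^d}$. In particular, $n^d\le p$ whenever $h^d\le c\log p/\log\log p$ for a small constant $c$. Take the largest such $h$, subject also to $h^d+1\le M$ when $M$ is prescribed. If no large $h$ is admissible, the rank bound suffices. This proves the lower bounds in (c). ∎

**Remark 5.** These proofs use only that the quadrature weights on $X_n$ have size $\asymp n^{-d}$. Higher-order rules whose weights have this size are subject to the same lower bounds.

### 3.2 Discretization bias

To separate overlap from resolution, we compare a grid with its translates. Let $T_{n,\theta}$ and $e^{\rm stat}_{n,\theta}$ be defined with $X_n+\theta$ in place of $X_n$. Almost every translate is disjoint from all the grids $X_m$.

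**Theorem 6.** *There is $\varepsilon_0>0$ such that, for every basis and linear decoder with $e_\infty^{\rm stat}\le\varepsilon\le\varepsilon_0$ and every $n\in\mathbb N$,*
$$\int_{\mathbb T^d}(e^{\rm stat}_{n,\theta})^2\,d\theta\gtrsim\varepsilon^{-d/s}n^{-2\alpha}.$$

**Proof.** Let $\chi_k(x)=e^{2\pi ik\cdot x}$. The Fourier coefficients of $\theta\mapsto T_{n,\theta}\chi_k$ are $T_\infty\chi_{k+nj}$ at the frequencies $-nj$, $j\in\mathbb Z^d$, and zero elsewhere. By Parseval's identity,
$$\int(e^{\rm stat}_{n,\theta})^2\,d\theta=(e_\infty^{\rm stat})^2+\sum_k\|T_\infty\chi_k\|^2\sum_{j\ne0}\lambda_{k+nj}.$$
For each $k$, some $j\ne0$ satisfies $|k+nj|_\infty\le2n$. The inner sum is therefore $\gtrsim n^{-2\alpha}$.

Let $N=\lfloor c\varepsilon^{-d/s}\rfloor$. The $N$ largest eigenvalues are $\gtrsim N^{-1-2s/d}$. If at least half of their frequencies had $\|T_\infty\chi_k\|<\frac12$, we would get $(e_\infty^{\rm stat})^2\gtrsim N^{-2s/d}$. This is impossible for small $c$. Choosing $\varepsilon_0$ so that $N\ge1$, we conclude that $\sum_k\|T_\infty\chi_k\|^2\gtrsim\varepsilon^{-d/s}$. ∎

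Thus a basis with $e_\infty^{\rm stat}\lesssim p^{-s/d}$ has root mean square error $\gtrsim(p/n^d)^{1/2}n^{-s}$ on the translates of $X_n$. For $d\ge2$ and $n^d\le p$, the basis of Theorem 3(a) has error $\lesssim n^{-s}$ on $X_n$ itself.

Conversely, suppose that the error on each $X_n$ is at least a fixed fraction of its root mean square over translates. Let $K$ be the supremum in the definition of $\mathcal P_{\rm stat}(p,\mathbb N)$ for this basis, and put $\varepsilon=Kp^{-s/d}$. Either $\varepsilon>\varepsilon_0$, or Theorem 6 with $n=1$ gives $K^2\gtrsim K^{-d/s}p$. In both cases
$$K\gtrsim p^{s/(2\alpha)}.$$
Some form of discretization bias is therefore necessary for the upper bounds in Theorem 3(a) and (b).

### 3.3 Nonlinear decoders

Hauck and Zhang pass from exact to numerical integration by continuity of the model. For a decoder with Lipschitz constant $\Lambda$, that argument bounds the error by $e_\infty^*+\Lambda\|E_n-E_\infty\|_*$. Our lower bounds apply to this quantity even when the decoder is nonlinear.

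**Proposition 7.** *Let $D:\mathbb R^p\to L^2$ be $\Lambda$-Lipschitz, and let $e$ be the statistical or uniform error of $D\circ E_\infty$. There is a linear decoder $D'$ such that, in the corresponding norm and for every $n$,*
$$\|\mathrm{Id}-D'E_n\|_*\le\sqrt2\,\big(e+\Lambda\|E_n-E_\infty\|_*\big).$$

**Proof.** It suffices to find $D'$ with $\|D'\|\le\sqrt2\Lambda$ and $\|\mathrm{Id}-D'E_\infty\|_*\le\sqrt2e$.

In the statistical case, let $z=E_\infty u$. Define $D'=\mathbb E\nabla D(z)$, differentiating along the subspace that supports $z$ and extending by zero on its orthogonal complement. Gaussian integration by parts shows that $D(z)-D'z$ is orthogonal, in mean square, to every linear function of $u$. Hence $\mathbb E\|u-D'z\|^2\le e^2$.

In the uniform case we use the factorization argument of Douglas (1966). Comparing the inputs $u$ and $-u$ gives $\|u\|\le e\|u\|_\alpha+\Lambda|E_\infty u|$. The map $(eu,\Lambda E_\infty u)\mapsto u$ therefore extends to a linear map $(v,z)\mapsto\Gamma_1v+\Gamma_2z$ of norm at most $\sqrt2$ on $H^\alpha\oplus\mathbb R^p$. With $D'=\Lambda\Gamma_2$, we have $\mathrm{Id}-D'E_\infty=e\Gamma_1$. ∎

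## 4. Proposed encoder basis

We first construct a kernel $\Psi$ on the grid points, with no restriction on its rank, and define $T_n$ by the sum in (2.1). Section 4.3 converts this kernel into a network with $p$ outputs.

The grids are treated in increasing order. Each grid uses its private points to approximate the input and to cancel errors inherited from its subgrids. Cancelling every inherited error could amplify the corrections along chains of divisors. We therefore cancel only errors from much coarser subgrids, and estimate the rest directly.

### 4.1 Construction

**Local polynomials.** Dyadic cubes are half-open subsets of $[0,1)^d$, and polynomials have total degree less than $\lceil\alpha\rceil$. Let $\Pi_I$ be the $L^2(I)$ projection onto polynomials. The Bramble–Hilbert lemma, in the fractional form of Dupont and Scott (1980), together with Sobolev embedding and scaling, gives
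$$\sup_I|u-\Pi_Iu|\lesssim|I|^{s/d}|u|_{H^\alpha(I)}. \tag{4.1}$$
Here $|\cdot|_{H^\alpha(I)}$ is the Sobolev–Slobodeckij seminorm, and $\sum_I|u|^2_{H^\alpha(I)}\lesssim\|u\|_\alpha^2$ for disjoint cubes. We also have $\sup_I|\Pi_Iv|\lesssim|I|^{-1}\int_I|v|$.

By Markov's inequality for polynomials, we can fix a power of two $L$ with the following property. If a cube $I$ is divided into $L^d$ equal *subcubes*, then every polynomial $q$ satisfies $|q|\ge\frac12\sup_I|q|$ throughout at least one subcube.

**Private points.** Let $S\subseteq\mathbb N$ be closed under greatest common divisors. Sums over divisors below range over $S$. We extend the earlier notation by setting
$$P_m=X_m\setminus\bigcup\{X_k:k\in S,\ k\mid m,\ k<m\}.$$
Since $X_a\cap X_b=X_{\gcd(a,b)}$, the sets $P_m$ with $m\mid n$ partition $X_n$.

**The recursion.** The construction requires three choices.

1. For each $m$, choose a partition $\mathcal Q_m$ of $[0,1)^d$ into dyadic *cells*. Each cell $I$ has a set of *nodes* $Y_I\subseteq P_m\cap I$ meeting all its subcubes. On $I$, let $Q_mv$ be the least-squares polynomial fit to $v$ on $Y_I$. Thus $Q_m$ reproduces polynomials on each cell. We also allow a *degenerate* choice, with the unit cube as the only cell, no nodes, and $Q_m=0$.
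2. For each $n$, choose a partition into equal dyadic *windows* $U$. Let $\Pi_n$ act as $\Pi_U$ on each window.
3. For each proper divisor $m$ of $n$, declare some cells of $\mathcal Q_m$ to be *corrected at level $n$*. Let $\Omega_{m,n}$ be their union, and put $\Omega_{n,n}=\emptyset$.

Define operators $W_n:L^1\to L^2$ recursively by
$$Z_n=\sum_{m\mid n,\ m<n}W_m\mathbf 1_{\Omega_{m,n}}(Q_m-\mathrm{Id}),\qquad \sum_{m\mid n}W_m=(n^d\,\mathrm{Id}-Z_n)\Pi_n. \tag{4.2}$$
The operator $Z_n$ acts on everywhere-defined bounded Borel functions, which include the range of $\Pi_n$. Since $W_mQ_mu$ depends linearly on the values of $u$ on $P_m$, we can define $\Psi$ there by
$$\sum_{x\in P_m}u(x)\Psi(x)=W_mQ_mu .$$
Then $n^dT_n=\sum_{m\mid n}W_mQ_m$. Substituting (4.2) gives the error identity
$$n^d(T_n-\mathrm{Id})=(Z_n-n^d\,\mathrm{Id})(\mathrm{Id}-\Pi_n)+\sum_{m\mid n}W_m\mathbf 1_{\Omega_{m,n}^c}(Q_m-\mathrm{Id}). \tag{4.3}$$

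### 4.2 Approximation theory

Throughout this section we write $g=n/m$ for a divisor $m$ of $n$. Let $\omega(n)$ be the number of distinct prime factors of $n$.

**Theorem 8.** *Let $d\ge2$. Either let $S=\mathbb N$ and $w(n)=1+\omega(n)$, or let $S$ be the gcd-closure of a set of at most $M$ integers and $w(n)=\min(M,1+\omega(n))$. There is a kernel $\Psi$ such that*
$$\|\mathrm{Id}-T_n\|_{\rm unif}\lesssim w(n)^{\alpha/d}n^{-\alpha}\qquad\text{for all }n\in S.$$

**Proof.**

**Step 1 (Cells).** The set $X_m\setminus P_m$ is covered by at most $w(m)$ subgrids $X_{m/\ell}$. The bound $\omega(m)$ is clear. For the bound $M$, a proper divisor $k\in S$ of $m$ is a gcd of generators of $S$. One of them, say $a$, is not a multiple of $m$. Then $k\mid\gcd(a,m)\mid m/\ell$ for a prime $\ell$ depending only on $a$ and $m$.

Use equal cells of side $a_m$, the smallest dyadic number at most one for which $h=\lfloor ma_m/L\rfloor$ satisfies $h\ge h_0$ and $h^d\ge4w(m)$. Here $h_0$ is the constant of Lemma A.1. If no such number exists, make the degenerate choice with $a_m=1$. In both cases $a_m\lesssim w(m)^{1/d}/m$.

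In the nondegenerate case take $Y_I=P_m\cap I$. By Lemma A.1, each subcube contains at least $h^d/4\asymp m^d|I|$ nodes. Hence
$$|I|\sup_I|Q_mv|^2\lesssim m^{-d}\sum_{x\in Y_I}|Q_mv(x)|^2\le m^{-d}\sum_{x\in Y_I}|v(x)|^2\lesssim|I|\sup_I|v|^2 .$$
Together with polynomial reproduction and (4.1), this gives
$$\|Q_mv\|^2\lesssim m^{-d}\sum_{x\in P_m}|v(x)|^2,\qquad\|Q_m-\mathrm{Id}\|_{\rm unif}\lesssim a_m^\alpha. \tag{4.4}$$
Both bounds are trivial in the degenerate case.

**Step 2 (Stability).** Use windows with side in $[1/n,2/n)$. Correct all cells of $\mathcal Q_m$ if $g>A$, and none otherwise. The integer $A$ is fixed below. We prove by induction that $\|W_n\|_{L^2\to L^2}\le6n^d$.

Put $[v]^2=\sum_U|U|\sup_U|v|^2$. The induction hypothesis, (4.4), the Cauchy–Schwarz inequality and the disjointness of the $P_m$ give
$$\|Z_nv\|\lesssim n^d\sum_{g>A}\Big(g^{-d/2}\Big(n^{-d}\sum_{x\in P_m}|v(x)|^2\Big)^{1/2}+g^{-d}\|v\|\Big)\lesssim n^dA^{-1/2}[v]. \tag{4.5}$$
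The constants do not depend on $A$. Since $[\Pi_nv]\lesssim\|v\|$, we can fix $A$ so that $\|Z_n\Pi_n\|_{L^2\to L^2}\le n^d$. Then (4.2) yields
$$\|W_n\|_{L^2\to L^2}\le2n^d+6(\zeta(2)-1)n^d\le6n^d .$$

**Step 3 (Error).** By (4.1), $[(\mathrm{Id}-\Pi_n)u]\lesssim n^{-\alpha}\|u\|_\alpha$. By (4.5), the first term in (4.3) therefore has uniform norm $\lesssim n^{d-\alpha}$. The remaining sum involves only $g\le A$. By (4.4) and $w(m)\le w(n)$, its norm is $\lesssim n^{d-\alpha}w(n)^{\alpha/d}$. ∎

The uniform error is governed by the largest holes among the private points. Such holes are rare, so for the statistical error we adapt the cells to them. The following lemma adds up local errors.

**Lemma 9.** *For disjoint dyadic cubes $I$, let $\Gamma_I$ be linear maps into $L^2$ with $\|\Gamma_Iv\|\le\int_I|v|\,d\nu_I$, where each $\nu_I$ is a finite positive measure. Suppose that $\Gamma_I$ vanishes on polynomials unless $I$ is the unit cube. Then*
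$$\Big\|\sum_I\Gamma_I\Big\|_{\rm stat}^2\lesssim\sum_I\nu_I(I)^2\,|I|^{2s/d}.$$

**Proof.** Let $V_I=\{v\in H^\alpha(I):\Pi_Iv=0\}$, with the seminorm as its Hilbert norm. For an orthonormal basis $(v_k)$ of $V_I$, (4.1) gives $\sum_kv_k(x)^2\lesssim|I|^{2s/d}$ on $I$. By the Cauchy–Schwarz inequality,
$$\sum_k\|\Gamma_Iv_k\|^2\lesssim\nu_I(I)^2|I|^{2s/d}.$$
The operator $\sum_I\Gamma_I$ factors through the map $u\mapsto(u-\Pi_Iu)_I$ from $H^\alpha$ to $\bigoplus_IV_I$, which has norm $\lesssim1$. The Hilbert–Schmidt bound follows. If $I$ is the unit cube, use $H^\alpha$ in place of $V_I$. ∎

**Theorem 10.** *For every $d\ge1$ there is a kernel $\Psi$ such that*
$$\|\mathrm{Id}-T_n\|_{\rm stat}\lesssim\varphi(n)^{-s/d}\qquad\text{for all }n\in\mathbb N.$$

Thus each grid performs as well as an optimal design with as many points as the grid has private points.

**Proof.** Take $S=\mathbb N$ and put $B_n=n^d\varphi(n)^{1/2}$. The product formula for $\varphi$ gives $\varphi(n)\ge\varphi(m)\varphi(g)$ and $\varphi(g)\gtrsim g^{2/3}$, and also the first two of the bounds
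$$\rho(m)\le\rho(n),\qquad\varphi(m)\ge g^{-d}\varphi(n),\qquad B_m\lesssim g^{-4/3}B_n. \tag{4.6}$$
The third follows from the preceding two inequalities for $\varphi$.

**Step 1 (Cells and windows).** Call a dyadic cube *full* if each of its $L^d$ subcubes meets $P_m$. Starting from the unit cube, split a cube into its $2^d$ children whenever they are all full. The process terminates and defines $\mathcal Q_m$. Select one node from each subcube of each cell. If the unit cube is not full, make the degenerate choice.

Put $t(I)=\varphi(m)|I|$ for $I\in\mathcal Q_m$. Every cell contains a dyadic cube of volume $(2L)^{-d}|I|$ that misses $P_m$. Lemma A.2 therefore gives
$$\sum_{I\in\mathcal Q_m}|I|\,t(I)^\gamma\lesssim_\gamma1\qquad(\gamma>0). \tag{4.7}$$

Choose the windows at level $n$ so that $1\le\varphi(n)|U|<2^d$. We measure how crowded a window is by
$$b(U)=\sum_{g\mid n}g^{-1/4}\,\#(P_{n/g}\cap U).$$
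Lemma A.3 states that
$$\sum_Ub(U)^k\lesssim_k\varphi(n)\qquad(k\in\mathbb N). \tag{4.8}$$
For a constant $A\ge1$ fixed below, declare $I\in\mathcal Q_m$ corrected at level $n$ if
$$g>A,\qquad t(I)\le g^{1/8}/A,\qquad b(U)\le g^{1/8}\ \text{ for every window }U\text{ meeting }Y_I. \tag{4.9}$$

**Step 2 (Stability).** Choose $C_0$ with $\|\Pi_n\|_{L^1\to L^2}\le C_0\varphi(n)^{1/2}$ for all $n$. We prove by induction that
$$\Big\|\sum_{m\mid n}W_m\Big\|_{L^1\to L^2}\le2C_0B_n. \tag{4.10}$$
Whenever (4.10) holds at all divisors of $m$, Möbius inversion and (4.6) give $\|W_m\|_{L^1\to L^2}\lesssim B_m$. Also $\sup_I|Q_mv|\lesssim\sum_{x\in Y_I}|v(x)|$. Hence
$$\|W_m\mathbf 1_I(Q_m-\mathrm{Id})v\|\lesssim\int|v|\,d\nu_{m,I},\qquad \nu_{m,I}=B_m\Big(\mathbf 1_I\,dx+|I|\sum_{x\in Y_I}\delta_x\Big). \tag{4.11}$$
This measure has mass $\lesssim B_m|I|$.

Let $\nu$ be the sum of the $\nu_{m,I}$ over all cells corrected at level $n$, and fix a window $U$. By (4.6), the absolutely continuous part of $\nu$ gives $U$ a mass $\lesssim A^{-1/3}B_n|U|$. By (4.6) and (4.9), an atom in $P_m\cap U$ has mass
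$$B_m|I|=t(I)\,m^{d/2}\rho(m)^{1/2}\le t(I)\,g^{-1/2}\frac{B_n}{\varphi(n)}\le\frac{g^{-1/4}}{A\,b(U)}\,B_n|U| .$$
By the definition of $b(U)$, these masses sum to at most $B_n|U|/A$. We conclude that
$$\|Z_nv\|\lesssim\int|v|\,d\nu,\qquad\nu(U)\lesssim A^{-1/3}B_n|U|, \tag{4.12}$$
with constants independent of $A$. It follows that $\|Z_n\Pi_n\|_{L^1\to L^2}\lesssim A^{-1/3}B_n$. Fix $A$ so that this norm is at most $C_0B_n$. Then (4.2) gives (4.10).

**Step 3 (Corrected cells).** Applying (4.1) at each point and integrating gives
$$\|\mathrm{Id}-\Pi_n\|_{\rm stat}\lesssim\varphi(n)^{-s/d}.$$
By (4.12), the operators $Z_n\mathbf 1_U(\mathrm{Id}-\Pi_n)$ satisfy the hypotheses of Lemma 9 with masses $\lesssim B_n|U|$. Hence
$$\|Z_n(\mathrm{Id}-\Pi_n)\|_{\rm stat}^2\lesssim\sum_UB_n^2|U|^{2+2s/d}\lesssim n^{2d}\varphi(n)^{-2s/d}.$$
This bounds the first term in (4.3).

**Step 4 (Uncorrected cells).** We claim that
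$$|\Omega_{m,n}^c|\lesssim_\gamma g^{-\gamma}\qquad\text{for every }\gamma>0. \tag{4.13}$$
This is trivial for $g\le A$, so let $g>A$. By (4.7), the cells with $t(I)>g^{1/8}/A$ have total volume $\lesssim_\gamma g^{-\gamma}$.

Every other uncorrected cell has volume at most $g^{1/8+d}/\varphi(n)$. It also has a node in a window with $b(U)>g^{1/8}$. Each such node contributes $g^{-1/4}$ to $b(U)$. By (4.8), the number of these cells is at most
$$g^{1/4}\sum_{U:\ b(U)>g^{1/8}}b(U)\lesssim_kg^{1/4-(k-1)/8}\varphi(n).$$
Taking $k$ large proves (4.13).

Now apply Lemma 9 to the operators in (4.11). Summing over the uncorrected cells of $\mathcal Q_m$, we get
$$\|W_m\mathbf 1_{\Omega_{m,n}^c}(Q_m-\mathrm{Id})\|^2_{\rm stat}\lesssim\sum_IB_m^2|I|^{2+2s/d}=m^{2d}\varphi(m)^{-2s/d}\sum_I|I|\,t(I)^{1+2s/d}.$$
By the Cauchy–Schwarz inequality, (4.6), (4.7) and (4.13), the right side is
$$\lesssim_\gamma n^{2d}\varphi(n)^{-2s/d}g^{2s-\gamma/2}.$$
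For large $\gamma$ the square roots are summable over $g$. The theorem follows from (4.3). ∎

### 4.3 Realization by a neural network

Let $f=(f_1,\dots,f_p)$ be orthonormal real Fourier modes belonging to the $p$ largest eigenvalues. The PCA encoder is $Fu=(\langle u,f_j\rangle)_{j\le p}$, and the PCA decoder is its $L^2$ adjoint $F^*$. We write $E_n[\Phi]$ to display the basis.

**Proposition 11.** *Suppose that a kernel $\Psi$ satisfies $\|\mathrm{Id}-T_n\|_*\le\eta_n$ for $n\in S$. Assume either that $S$ is finite, or that $S=\mathbb N$ and $\eta_n=O(n^{-\kappa})$ for some $\kappa>0$. For every $p$ and $\delta>0$ there is a leaky ReLU network $\Phi$ with*
$$\|E_\infty[\Phi]-F\|_*\le\delta,\qquad\|E_n[\Phi]-F\|_*\le\eta_n+\delta\quad\text{for all }n\in S.$$

**Proof.** Put $\xi=F\Psi-f$ on the grid points, and $\xi=0$ elsewhere. Then $E_n[f+\xi]=FT_n$ is within $\eta_n$ of $F$.

**Step 1 (Truncation).** If $S$ is finite, let $\xi'=\xi$. Otherwise let $\xi'$ be the restriction of $\xi$ to $P_1\cup\dots\cup P_R$, and assume without loss that $\kappa\le\frac12$. For each fixed frequency $k$ we have $\sum_{j\ne0}\lambda_{k+nj}=O(n^{-2\alpha})$. Hence $\|E_n[f]-F\|_*\le C_pn^{-\kappa}$, and so $\|E_n[\xi]\|_*\le C_p'n^{-\kappa}$. With $\mu$ the Möbius function,
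$$n^dE_n[\xi']=\sum_{m\mid n,\ m\le R}\ \sum_{k\mid m}\mu(m/k)\,k^dE_k[\xi].$$
Since $n$ has $n^{o(1)}$ divisors, $\|E_n[\xi']\|_*\le C_p'n^{-\kappa+o(1)}$ uniformly in $R$. For large $R$, the map $E_n[f+\xi']$ is therefore within $\delta/3$ of $F$ for all $n>R$. For $n\le R$ it equals $FT_n$. In both cases for $S$, we also have $E_\infty[f+\xi']=F$.

**Step 2 (Continuity).** Replace each of the finitely many nonzero values of $\xi'$ by a periodic tent function of the same height and of radius $\varepsilon$. Call the result $\xi''$. For $n>N$, including $n=\infty$,
$$\|E_n[\xi''-\xi']\|_*\le C(\xi')\,(2\varepsilon+1/N)^d .$$
Choose $N$ large and then $\varepsilon$ small, so that this bound is at most $\delta/3$ and $\xi''=\xi'$ on $X_1\cup\dots\cup X_N$.

**Step 3 (Network).** Networks with one hidden layer and a continuous nonpolynomial activation are dense in $C([0,1]^d)$ (Pinkus, 1999, Theorem 3.1). Approximate the continuous periodic function $f+\xi''$ uniformly by such a network. Since $\|E_n[\Phi]\|_*\lesssim\sup|\Phi|$ for all $n\le\infty$, a close enough approximation adds at most $\delta/3$. ∎

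**Proof of the upper bounds in Theorem 3.** Apply Proposition 11 to the kernels of Theorems 8 and 10, with $D=F^*$ and any $\delta\le p^{-\alpha/d}$. The PCA errors are $\asymp p^{-s/d}$ and $\asymp p^{-\alpha/d}$ in the two norms. The resulting networks attain these orders at $n=\infty$. For finite $n\in S$ they satisfy, respectively,
$$e_n^{\rm unif}\lesssim p^{-\alpha/d}+w(n)^{\alpha/d}n^{-\alpha},\qquad e_n^{\rm stat}\lesssim p^{-s/d}+\varphi(n)^{-s/d}.$$
If $d\ge2$, then $\rho(n)\le\zeta(2)$, which gives (a). For large $n$ we have the classical bounds $\omega(n)\lesssim\log n/\log\log n$ and, when $d=1$, $\rho(n)\lesssim\log\log n$. They imply
$$\sup_n\ \min(1,p/n^d)\,\rho(n)\lesssim\log\log p,\qquad\sup_n\ \min(1,p/n^d)\,(1+\omega(n))\lesssim\frac{\log p}{\log\log p}.$$
Parts (b) and (c) follow. ∎

## 5. Conclusion and discussion

For periodic inputs and a linear decoder, we have measured how far the optimality theorem of Hauck and Zhang extends to numerical integration. For our Gaussian inputs in dimension at least two, it extends up to a constant to all uniform grids through the origin at once. In dimension one, and for worst-case Sobolev inputs in every dimension, shared sampling points force a slowly growing loss. The upper bounds also apply to any target operator $G^\dagger$ that is Lipschitz on $L^2$. The single map $G^\dagger\circ D$, applied to the code $E_nu$, has error at most $\operatorname{Lip}(G^\dagger)\,e_n^*$ at every resolution.

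The lower bounds concern encoders that evaluate a fixed basis at the sampling points. They do not apply to encoders that first interpolate the input. For nonlinear decoders they bound the quantity in Proposition 7, and they do not exclude a decoder that infers the grid from the code. The upper bounds are existence results, with no claim about network size or training.

Two questions remain open in dimension one. The bounds in Theorem 3(b) differ by a factor $(\log\log\log p)^s$. For the uniform price we have proved only the lower bounds.

## Appendix A. Distribution of private points

**Lemma A.1.** *Let $d\ge2$. There is $h_0$ such that the following holds for every $h\ge h_0$, every box $R=j+\{1,\dots,h\}^d$ with $j\in\mathbb Z^d$, and every set $\mathcal L$ of primes. The number of points of $R$ outside $\bigcup_{\ell\in\mathcal L}\ell\mathbb Z^d$ is at least*
$$h^d/2-\#\{\ell\in\mathcal L:\ \ell>h,\ \ell\mathbb Z^d\cap R\ne\emptyset\}.$$

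**Proof.** A prime $\ell\le h$ removes at most
$$h^d\Big(\frac1\ell+\frac1h\Big)^d\le h^d\Big(\frac1{\ell^2}+\frac3{\ell h}\Big)$$
points. Since $\sum_\ell\ell^{-2}<0.46$, these primes together remove at most $h^d/2$ points for large $h$. A prime $\ell>h$ removes at most one point. ∎

In the remaining lemmas $S=\mathbb N$. We use the following theorem of Montgomery and Vaughan (1986). If $a_1<a_2<\cdots$ are the positive integers coprime to $m$ and $\varphi$ is Euler's totient, then for each $\gamma\ge1$,
$$\sum_{i=1}^{\varphi(m)}(a_{i+1}-a_i)^\gamma\lesssim_\gamma\varphi(m)\Big(\frac m{\varphi(m)}\Big)^\gamma. \tag{A.1}$$

**Lemma A.2.** *Let $d\ge1$ and $\gamma>0$. Every family of disjoint dyadic cubes $I$ that miss $P_m$ satisfies*
$$\sum_I|I|\,(\varphi(m)|I|)^\gamma\lesssim_\gamma1 .$$

**Proof.** If $d=1$, each interval lies in a gap of $P_m$. The intervals in a gap of length $a$ satisfy $\sum|I|^{1+\gamma}\le a^{1+\gamma}$. The claim follows from (A.1) with exponent $1+\gamma$.

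Let $d\ge2$. Consider the cubes of side $H/m$, and put $h=\lfloor H\rfloor$. They satisfy $\varphi(m)|I|\le H^d$, so all cubes with bounded $H$ together contribute $O_\gamma(1)$.

For large $H$, each cube contains $m^{-1}R$ for a box $R=j+\{1,\dots,h\}^d$. Different cubes give different $j$ modulo $m$. By Lemma A.1, at least $k=\lceil h^d/2\rceil$ primes $\ell>h$ dividing $m$ satisfy $\ell\mathbb Z^d\cap R\ne\emptyset$.

For uniform $j$ modulo $m$, these events are independent by the Chinese remainder theorem. Their probabilities $(h/\ell)^d$ sum to at most $h$. The probability that at least $k$ occur is thus at most $h^k/k!$, which is at most $e^{-h}$ for large $h$. The cubes of side $H/m$ therefore have total volume at most $H^de^{-h}$. Summing $H^{d(1+\gamma)}e^{-h}$ over the dyadic sizes completes the proof. ∎

**Lemma A.3.** *The windows in the proof of Theorem 10 satisfy $\sum_Ub(U)^k\lesssim_k\varphi(n)$ for every $k\in\mathbb N$.*

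**Proof.** If $d\ge2$, there are at most $\varphi(n)$ windows, and each contains $O(1)$ points of $X_n$. So let $d=1$. We expand the moment and average over tuples of shifts, in the manner of Gallagher (1976).

Put $\rho=\rho(n)$, $H=\lceil2\rho\rceil$ and $\psi(j)=\gcd(j,n)^{-1/4}$. Each window contains at least $\rho/2$ grid points. If $j/n\in U$, then $b(U)\le\sum_{|h|\le H}\psi(j+h)$. It therefore suffices to show that, for uniform $j$ modulo $n$,
$$\mathbb E\Big(\sum_{|h|\le H}\psi(j+h)\Big)^k\lesssim_k1. \tag{A.2}$$
Since $0\le\psi\le1$, the left side is at most a constant times the sum of $\mathbb E\prod_{i\le t}\psi(j+h_i)$ over $t\le k$ and distinct $h_1,\dots,h_t\in[-H,H]$.

Let $r_\ell$ be the number of residue classes modulo $\ell$ occupied by the $h_i$. We have $\psi(j)\le\prod_{\ell\mid\gcd(j,n)}\ell^{-1/4}$. The Chinese remainder theorem gives
$$\mathbb E\prod_{i\le t}\psi(j+h_i)\le\prod_{\ell\mid n}\Big(1-\frac{r_\ell}\ell+\frac{r_\ell}{\ell^{5/4}}\Big)\lesssim_k\exp\Big(-\sum_{\ell\mid n}\frac{r_\ell}\ell\Big).$$
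Now $r_\ell\ge t-\#\{i<i':\ell\mid h_i-h_{i'}\}$, and $\exp(\sum_{\ell\mid a}1/\ell)\asymp\rho(a)$ for every $a\in\mathbb N$. The last expression is therefore
$$\lesssim_k\rho^{-t}\prod_{i<i'}\rho(|h_i-h_{i'}|)\le\rho^{-t}\Big(1+\sum_{i<i'}\rho(|h_i-h_{i'}|)^{t^2}\Big).$$
We use the classical bound $\sum_{a\le x}\rho(a)^q\lesssim_qx$ (Montgomery and Vaughan, 2007, Chapter 2). It shows that the sum over the tuples is $\lesssim_k(H/\rho)^t\lesssim_k1$. This proves (A.2). ∎

## References

K. Bhattacharya, B. Hosseini, N. B. Kovachki, and A. M. Stuart. Model reduction and neural networks for parametric PDEs. *SMAI J. Comput. Math.*, 7:121–157, 2021.

R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.*, 17:413–415, 1966.

T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 34:441–463, 1980.

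P. X. Gallagher. On the distribution of primes in short intervals. *Mathematika*, 23:4–9, 1976.

J. Hauck and Y. Zhang. Discretization-independent operator learning for partial differential equations. arXiv:2507.07292, 2025.

F. Herzog and B. M. Stewart. Patterns of visible and nonvisible lattice points. *Amer. Math. Monthly*, 78:487–496, 1971.

N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart, and A. Anandkumar. Neural operator: Learning maps between function spaces with applications to PDEs. *J. Mach. Learn. Res.*, 24:1–97, 2023.

D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275, 2020.

S. Lanthaler, S. Mishra, and G. E. Karniadakis. Error estimates for DeepONets: A deep learning framework in infinite dimensions. *Trans. Math. Appl.*, 6(1):tnac001, 2022.

S. Lanthaler, A. M. Stuart, and M. Trautner. Discretization error of Fourier neural operators. arXiv:2405.02221, 2024.

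J. N. Lyness. The calculation of Fourier coefficients by the Möbius inversion of the Poisson summation formula, Part I. *Math. Comp.*, 24:101–135, 1970.

H. L. Montgomery and R. C. Vaughan. On the distribution of reduced residues. *Ann. of Math.*, 123:311–333, 1986.

H. L. Montgomery and R. C. Vaughan. *Multiplicative Number Theory I: Classical Theory*. Cambridge University Press, 2007.

A. B. Owen. A constraint on extensible quadrature rules. *Numer. Math.*, 132:511–518, 2016.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195, 1999.

L. Shi, J.-Q. Yang, and D.-X. Zhou. Resolution-independent analysis of encoder–decoder operator learning via limiting kernels. arXiv:2609.13798, 2026.

U. Subedi and A. Tewari. Is zero-shot super-resolution possible in operator learning? arXiv:2606.00296, 2026.
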